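\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\sI}{\mathsf I}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}\newcommand{\bU}{\mathbf U}
\newcommand{\bLa}{\boldsymbol\Lambda}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bGa}{\boldsymbol\Gamma}
\begin{document}

\title{The Capacity Region of Degraded Two-User Gaussian Vector Multiple Access Wiretap Channels Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
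\maketitle

\begin{abstract}
This paper studies the two-user multiple access wiretap (MAC-WT) channel with confidential and open messages when the eavesdropper is physically degraded. Its sum secrecy capacity has a single-letter expression. We show that its capacity region nevertheless cannot be computed. For Gaussian vector channels with rational matrices and unit powers, in which the eavesdropper observes some of the antennas of the legitimate receiver, no algorithm approximates the largest secret rate of one user within any fixed additive constant. The same holds for degraded discrete memoryless (DM) channels. In both results, the numbers of antennas or the alphabet sizes are part of the input. In contrast, for every degraded DM channel, the region of Xu, Caire and Pan with coded time sharing is exact wherever the confidential and open rates together attain the sum capacity of the main channel.
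\end{abstract}

\section{Introduction}

Information theoretic secrecy is best understood when the eavesdropper is degraded. Wyner determined the secrecy capacity of the degraded discrete memoryless (DM) wiretap channel in \cite{wyner}, and the Gaussian case was solved in \cite{leung}. With one transmitter, the assumption was later removed, both for DM channels \cite{ck} and for multiple antennas \cite{kw,oh}.

The corresponding problem for the multiple access wiretap (MAC-WT) channel has remained open even in the degraded case. In \cite{ty1}, Tekin and Yener gave achievable regions and the sum secrecy capacity of the degraded scalar Gaussian channel. Reference \cite{eu} developed outer bounds for a weak eavesdropper, and \cite{bmk} found the sum secrecy capacity of the degraded Gaussian vector (GV) channel. Open messages and cooperative jamming were studied in \cite{ty2}, and a user acting only as a helper in \cite{tang}. In \cite{xcp}, Xu, Caire and Pan amended the region of \cite{ty2} and obtained an achievable region for DM channels with confidential and open messages. It was extended to GV channels in \cite{xywc}, and to $K$ users under strong secrecy in \cite{xwc}. These works leave open whether this region, or some refinement of it, is the capacity region, at least for degraded channels.

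A separate line of work shows that certain capacities cannot be computed. Undecidability is known for network coding \cite{li} and for the entangled value of nonlocal games \cite{mip}, and uncomputability was recently shown for quantum capacity \cite{qcap}. Closest to our work is \cite{gnet}, on the uncomputability of Gaussian network capacity. Its construction places senders at the vertices of a graph, and it compares inputs after subtracting a multiple of their energy, a device that we also use. To our knowledge, these results do not cover degraded wiretap channels.

In this paper, we prove that the capacity region of the degraded MAC-WT channel is uncomputable, with only two users, for both GV and DM channels. The cause is the cover that one user's signal gives to the other. It is largest when the two signals occupy the same subspace of a block of channel uses. We design a legitimate receiver that penalizes certain overlaps between these subspaces, so that choosing them amounts to finding an entangled strategy for a nonlocal game. The main technical step is a converse showing that non-Gaussian codes cannot avoid this choice. We also show, for degraded DM channels, that the region of \cite{xcp} with coded time sharing is exact when the total rate equals the sum capacity of the main channel.

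\section{Channel Model}

Let ${\cal K}=\{1,2\}$. User $k$ has a secret message $M_k$ of rate $R_k^{\rm s}$ and an open message $W_k$ of rate $R_k^{\rm o}$. The four messages are independent and uniform. Using private randomness, user $k$ maps $(M_k,W_k)$ to $X_k^n$. The channel is memoryless. The legitimate receiver observes $Y^n$ and decodes all messages, and the eavesdropper observes $Z^n$.

As in \cite{xcp}, a rate tuple is achievable if the average error probability and the leakage rate $\frac1nI(M_1,M_2;Z^n)$ can be made to vanish. The capacity region $\cal C$ is the closure of the set of achievable tuples. We write
\[
C_1=\max\{R_1^{\rm s}:(R_1^{\rm s},R_1^{\rm o},R_2^{\rm s},R_2^{\rm o})\in{\cal C}\}.
\]
This is also the secrecy capacity of user 1 when user 2 acts as a helper.

The channel is \emph{degraded} if $(X_1,X_2)\to Y\to Z$ is a Markov chain. We consider two classes.
\begin{itemize}
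\item A DM channel has finite alphabets and no input constraints.
\item A GV channel has real vector inputs and output $Y=\bH_1X_1+\bH_2X_2+N$, where $N$ is standard Gaussian. Codewords satisfy $\|x_k^n\|^2\le nP_k$. In all GV channels below, $Z$ is a subvector of $Y$, so the channel is degraded.
\end{itemize}

For ${\cal S}_1\subseteq{\cal S}\subseteq{\cal K}$ and $\bar{\cal S}={\cal K}\setminus{\cal S}$, put
\[
R({\cal S},{\cal S}_1)=\sum_{k\in{\cal S}}R_k^{\rm s}+\sum_{k\in{\cal S}\setminus{\cal S}_1}R_k^{\rm o}.
\]
For a degraded DM channel and independent inputs, \cite[Theorem 1]{xcp} states that every nonnegative tuple satisfying
\begin{equation}\label{inner}
R({\cal S},{\cal S}_1)\le I(X_{\cal S};Y|X_{\bar{\cal S}})-I(X_{{\cal S}_1};Z),\quad\forall\,{\cal S}_1\subseteq{\cal S}\subseteq{\cal K},
\end{equation}
is achievable. The right-hand sides are nonnegative by degradedness. By \cite[Theorem 2]{xywc}, the same holds for GV channels with zero-mean Gaussian inputs satisfying $\E\|X_k\|^2\le P_k$. That theorem is stated for complex channels and applies to two uses of a real channel.

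Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\tr(\bB\bK)^2$ means $\tr(\bB\bK\bB\bK)$.

\section{Main Results}

\begin{theorem}\label{th1}
There is an algorithm which, given a Turing machine $\mathfrak M$ and an integer $J\ge1$, outputs a rational number $\vartheta$ and a two-user GV MAC-WT channel with rational matrices, $P_1=P_2=1$ and $Z$ a subvector of $Y$, such that
\begin{equation}\label{gap}
\begin{cases}
C_1\ge\vartheta+J,&\text{if $\mathfrak M$ halts},\\
C_1\le\vartheta,&\text{if $\mathfrak M$ does not halt}.
\end{cases}
\end{equation}
Hence no algorithm approximates $C_1$ within a fixed additive constant for all such channels.
\end{theorem}
\begin{proof}See Section \ref{sec4}.\end{proof}

\begin{theorem}\label{th2}
Theorem \ref{th1} also holds with the GV channel replaced by a degraded two-user DM MAC-WT channel with rational transition probabilities.
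\end{theorem}
\begin{proof}See Section \ref{sec5}.\end{proof}

The next result, which is much simpler, shows that (\ref{inner}) can be improved only by giving up total throughput.

\begin{theorem}\label{th3}
Consider a degraded two-user DM channel, and let $C_\Sigma=\max_{p(x_1)p(x_2)}I(X_1,X_2;Y)$. If a tuple in $\cal C$ has total rate $\sum_k(R_k^{\rm s}+R_k^{\rm o})=C_\Sigma-\Delta$, then for some $p(q)p(x_1|q)p(x_2|q)$, with $Q$ taking at most nine values,
\begin{equation}\label{face}
R({\cal S},{\cal S}_1)\le I(X_{\cal S};Y|X_{\bar{\cal S}},Q)-I(X_{{\cal S}_1};Z|Q)+\Delta,\quad\forall\,{\cal S}_1\subseteq{\cal S}\subseteq{\cal K}.
\end{equation}
Conversely, every nonnegative tuple satisfying (\ref{face}) with $\Delta=0$ for such a distribution lies in $\cal C$.
\end{theorem}
\begin{proof}See Appendix \ref{appD}.\end{proof}

\begin{remark}
The maximum of a computable continuous function over a product of simplices, or over covariance matrices of bounded trace, can be approximated by a grid search. Hence the regions of \cite[Theorem 1]{xcp} and \cite[Theorem 2]{xywc} miss $C_1$ by arbitrarily large amounts on some degraded channels. This remains true if they are applied to blocks whose length is any computable function of the channel. For DM channels, no formula of this kind with auxiliary variables of computably bounded cardinalities gives the capacity region.
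\end{remark}

\begin{remark}
Since $C_1$ is attained with the other three rates equal to zero, Theorems \ref{th1} and \ref{th2} cover the model with confidential messages only. They also cover the model with one confidential user and one open user. The numbers of antennas and the alphabet sizes grow with $\mathfrak M$ and $J$. We make no claim for a fixed number of antennas, and in particular none for the scalar channel of \cite{ty1}.
\end{remark}

\section{Proof of Theorem \ref{th1}}\label{sec4}

For a block length $n$ and independent inputs $X_1^n,X_2^n$, define
\begin{align*}
F_1&=\tfrac1n\left[I(X_1^n;Y^n|X_2^n)-I(X_1^n;Z^n)\right],\\
F_{12}&=\tfrac1n\left[I(X_1^n,X_2^n;Y^n)-I(X_1^n,X_2^n;Z^n)\right].
\end{align*}
Two lemmas are needed before the construction. The first is a multi-letter bound of a standard type; compare \cite{eu}.

\begin{lemma}\label{multi}
For a degraded channel, any sequence of codes with vanishing error probability and leakage rate satisfies
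\begin{equation}\label{outer}
nR({\cal S},{\cal S}_1)\le I(X_{\cal S}^n;Y^n|X_{\bar{\cal S}}^n)-I(X_{{\cal S}_1}^n;Z^n)+o(n).
\end{equation}
In particular, $C_1\le\sup\min\{F_1,F_{12}\}$, where the supremum is over $n$ and independent inputs, with $\E\|X_k^n\|^2\le nP_k$ in the GV case. Conversely, $C_1\ge\min\{F_1,F_{12}\}$ for any such inputs, provided they are zero-mean Gaussian in the GV case.
\end{lemma}
\begin{proof}
We drop the superscript $n$. Let $V_k=M_k$ for $k\in{\cal S}_1$, and $V_k=(M_k,W_k)$ for $k\in{\cal S}\setminus{\cal S}_1$. Fano's inequality and secrecy give
\[
nR({\cal S},{\cal S}_1)\le I(V_{\cal S};Y|X_{\bar{\cal S}})-I(V_{{\cal S}_1};Z)+o(n).
\]
By independence of the users and degradedness,
\[
I(X_{\cal S};Y|X_{\bar{\cal S}},V_{\cal S})\ge I(X_{{\cal S}_1};Y,X_{\bar{\cal S}},V_{{\cal S}\setminus{\cal S}_1}|V_{{\cal S}_1})\ge I(X_{{\cal S}_1};Z|V_{{\cal S}_1}).
\]
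The chain rule now gives (\ref{outer}). For the last claim, apply (\ref{inner}) to the $n$-fold channel and the tuple $(n\min\{F_1,F_{12}\},0,0,0)$.
\end{proof}

For a symmetric $d\times d$ matrix $\bA$ with nonnegative entries and $A_{ii}\ge1$, define
\begin{equation}\label{vdef}
v(\bA)=\sup_{n}\ \sup_{\bP_1,\dots,\bP_d\succeq0}\ \frac1n\tr\Big(2\sum_i\bP_i-\sum_{i,j}A_{ij}\bP_i\bP_j\Big),
\end{equation}
where the $\bP_i$ are real $n\times n$ matrices. Since $\tr\bP_i\bP_j\ge0$ and $2\bP_i-\bP_i^2\preceq\bI$, we have $0\le v(\bA)\le d$. This is a matrix version of the Motzkin--Straus program \cite{ms}.

\begin{lemma}\label{game}
From $\mathfrak M$ one can compute an integer matrix $\bA$ as above and an integer $\nu\ge1$ with the following properties. If $\mathfrak M$ halts, then for some $n$ there are real orthogonal projections $\bP_i$ such that
\begin{equation}\label{perfect}
\sum_i\tr\bP_i=\sum_{i,j}A_{ij}\tr\bP_i\bP_j=n\nu .
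\end{equation}
Otherwise, $v(\bA)\le\nu-1/10$.
\end{lemma}
\begin{proof}See Appendix \ref{appA}.\end{proof}

\subsection{The core channel}

Fix the constants
\[
w=\frac1{100},\qquad c=1+2w,\qquad \mu=\frac{w^4}{(c^2-1)^2}=\frac{w^2}{16(1+w)^2}.
\]
Choose distinct rationals $\alpha_1,\dots,\alpha_d$ near $c$, and define $a_i,b_i,\beta_i>0$ by
\[
a_i^2=\alpha_i^2-1,\qquad a_ib_i=w^2,\qquad b_i^2=\mu(\beta_i^2-1).
\]
Since $\beta_i\to c$ as $\alpha_i\to c$, we can arrange that $|\alpha_i-c|$ and $|\beta_i-c|$ are at most $w^2/2$. Note that $a_i<1$.

Let $\eta>0$ be a small rational. In what follows, $C$ and the constants in $O(\cdot)$ are computable from $\bA$ and the $\alpha_i$. They do not depend on $\eta$, $n$ or the inputs, and $C$ may change from line to line. Define
\[
\bB_1={\rm diag}(\alpha_i),\quad\bB_2={\rm diag}(\beta_i),\quad\bD={\rm diag}(a_i),\quad U_{ij}=\sqrt{\frac{\eta A_{ij}a_ib_j}{2\mu}},
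\]
\[
\bB=\begin{bmatrix}\bB_1&\bU\\ \bU^T&\bB_2\end{bmatrix},\qquad
\bE=\begin{bmatrix}\bI&w\bI\\ w\bI&\bI\end{bmatrix}.
\]
For small $\eta$ we have $\|\bB-c\bI\|\le w^2$, and therefore $\bB\succeq(1+w)\bI\succeq\bE$. The core channel has inputs $X_1,X_2\in\mathbb R^d$, stacked as $X$, and outputs
\[
Z=\bE^{1/2}X+N,\qquad Y=\big(Z,\ (\bB-\bE)^{1/2}X+N'\big),
\]
where $N$ and $N'$ are independent standard Gaussian vectors. The Gram matrices of the two receivers are thus $\bE$ and $\bB$.

We measure the energy of the inputs by
\[
\bLa_1=\tfrac12(\bB_1-\bI-\eta^3\bD),\qquad\bLa_2=\tfrac12(\bB_2-\bI),\qquad\lambda_k=\frac1n\sum_{t=1}^n\E\,X_{kt}^T\bLa_kX_{kt}.
\]
Finally, put
\[
\phi_1=\frac{\eta^4\nu(1+2\eta)}4,\qquad\phi_{12}=\phi_1-\frac{\eta^4\nu(1+\eta)}{4\mu},\qquad\gamma=\frac{\eta^5}{500},
\]
and $\phi=(1-\mu)\phi_1+\mu\phi_{12}=\eta^5\nu/4$.

\begin{theorem}\label{core}
One can compute a rational $\eta\in(0,1)$ for which $\bLa_1,\bLa_2\succ0$, $|\phi_1|,|\phi_{12}|\le1/4$, and the following hold for the core channel.

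(a) If $\mathfrak M$ halts, then for some $n$ there are independent zero-mean Gaussian inputs, with covariances at most $\bI$ and $\lambda_k\le1/2$, such that
\[
F_1\ge\lambda_1+\phi_1-\gamma,\qquad F_{12}\ge\lambda_1+\lambda_2+\phi_{12}-\gamma .
\]

(b) Otherwise, for every $n$ and all independent inputs with finite second moments,
\[
(1-\mu)F_1+\mu F_{12}\le\lambda_1+\mu\lambda_2+\phi-10\gamma .
\]
\end{theorem}

We prove (a) and (b) in the next two subsections. The remaining conditions clearly hold for small $\eta$.

From now on, $X_k\in\mathbb R^{dn}$ denotes the whole input block, listed antenna by antenna. The channel matrices act through their Kronecker products with the $n\times n$ identity. Let $\bK_k$ be the covariance of $X_k$, and let $\bK=\bK_1\oplus\bK_2$. For a Gram matrix $\bG\succeq0$ of the appropriate size, write
\[
\sI_k(\bG)=I(X_k;\bG^{1/2}X_k+N),\qquad\sI(\bG)=I(X;\bG^{1/2}X+N).
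\]
Then $\sI(\bI)=\sI_1(\bI)+\sI_2(\bI)$ and $I(X_1;Z)=\sI(\bE)-\sI_2(\bI)$. Hence
\begin{equation}\label{split}
nF_1=\sI_1(\bB_1)-\sI_1(\bI)+\Theta,\qquad nF_{12}=\sI(\bB)-\sI(\bI)+\Theta,
\end{equation}
where $\Theta=\sI(\bI)-\sI(\bE)=I(X_1;X_2|Z)$. The term $\Theta$ is the cover that the users give each other.

\subsection{Analysis of the halting case}

Take the projections in (\ref{perfect}), and let the inputs be Gaussian with
\[
\bK_1=\eta^2\bigoplus_i\bP_i/a_i,\qquad\bK_2=\eta^2\bigoplus_i\bP_i/b_i .
\]
Then $\|\bK\|$ and $\lambda_k$ are $O(\eta^2)$. Each information in (\ref{split}) has the form
\[
\tfrac12\log\det(\bI+\bG\bK)=\tfrac12\tr\bG\bK-\tfrac14\tr(\bG\bK)^2+O(n\eta^6).
\]
The definitions and (\ref{perfect}) give
\[
\tr(\bB_1\bK_1)^2-\tr\bK_1^2=\mu\left[\tr(\bB_2\bK_2)^2-\tr\bK_2^2\right]=w^2\tr\bK_1\bK_2=n\nu\eta^4,
\]
\[
2\mu\tr(\bU^T\bK_1\bU\bK_2)=n\nu\eta^5,\qquad\tr\bD\bK_1=n\nu\eta^2 .
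\]
Therefore, up to errors of order $n\eta^6$,
\begin{align*}
nF_1&=\tfrac12\tr(\bB_1-\bI)\bK_1-\tfrac14\left[\tr(\bB_1\bK_1)^2-\tr\bK_1^2-2w^2\tr\bK_1\bK_2\right]=n(\lambda_1+\phi_1),\\
n(F_{12}-F_1)&=\tfrac12\tr(\bB_2-\bI)\bK_2-\tfrac14\left[\tr(\bB_2\bK_2)^2-\tr\bK_2^2+2\tr(\bU^T\bK_1\bU\bK_2)\right]\\
&=n(\lambda_2+\phi_{12}-\phi_1).
\end{align*}
This proves (a) for small $\eta$.

\subsection{Analysis of the non-halting case}

Centering the inputs does not change $F_1$ or $F_{12}$ and does not increase $\lambda_k$. We therefore assume zero means. For any positive semidefinite $\bK$, put
\[
\bL(s)=\bK(\bI+s\bK)^{-1},\qquad T(\bK)=\tr\bK^3(\bI+\bK)^{-2}.
\]
Write $\bL_k(s)$ and $T_k$ for these quantities at $\bK_k$. Let $\bM_k(s)$ be the error covariance of the conditional mean estimate of $X_k$ from $\sqrt sX_k+N$. The best linear estimate has error covariance $\bL_k(s)$, so $\bM_k(s)\preceq\bL_k(s)$. We measure how far $X_k$ is from Gaussian by
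\[
m_k(s)=\tr\big(\bL_k(s)-\bM_k(s)\big)\ge0,\qquad\bar m_k=\frac1w\int_1^{1+w}m_k(s)\,ds .
\]

The following lemma is the key estimate. It shows that departing from Gaussian inputs improves the cover only with a coefficient of order $w^3$, whereas aligning the covariances improves it with a coefficient of order $w^2$.

\begin{lemma}\label{cover}
For all independent zero-mean inputs with finite second moments,
\[
\Theta\le w^2\int_0^1s\tr\bL_1(s)\bL_2(s)\,ds+w^3\sqrt{(2T_1+3\bar m_1)(2T_2+3\bar m_2)} .
\]
\end{lemma}
\begin{proof}See Appendix \ref{appB}.\end{proof}

The next lemma replaces the Taylor expansion of the previous subsection. It needs no bound on $\bK$.

\begin{lemma}\label{logdet}
If $\bG$ is symmetric, $\|\bG-c\bI\|\le w^2$ and $\bK\succeq0$, then
\[
\frac12\log\frac{\det(\bI+\bG\bK)}{\det(\bI+\bK)}\le\frac12\tr(\bG-\bI)\bK-\frac12\int_0^1s\left[\tr(\bG\bL(s))^2-\tr\bL(s)^2\right]ds-\Big(\frac w5-w^2\Big)T(\bK).
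\]
\end{lemma}
\begin{proof}See Appendix \ref{appC}.\end{proof}

These two bounds lead to the quadratic form
\begin{align*}
{\cal Q}(\bK_1,\bK_2)={}&\tr(\bB_1\bK_1)^2-\tr\bK_1^2+\mu\left[\tr(\bB_2\bK_2)^2-\tr\bK_2^2\right]-2w^2\tr\bK_1\bK_2\\
&+2\mu\tr(\bU^T\bK_1\bU\bK_2).
\end{align*}

\begin{lemma}\label{quad}
For small $\eta$ and all $\bK_1,\bK_2\succeq0$,
\[
2\eta^3\tr\bD\bK_1-{\cal Q}(\bK_1,\bK_2)\le n\eta^5\big(v(\bA)+C\eta\big).
\]
\end{lemma}
\begin{proof}
Split $\bK_k$ into $n\times n$ blocks $\bK_{k,ij}$. The first line of $\cal Q$ is the sum over $i,j$ of
\begin{equation}\label{block}
(\alpha_i\alpha_j-1)\|\bK_{1,ij}\|_{\rm F}^2+\mu(\beta_i\beta_j-1)\|\bK_{2,ij}\|_{\rm F}^2-2w^2\tr\bK_{1,ij}^T\bK_{2,ij}.
\end{equation}
For $i=j$, this equals $\|a_i\bK_{1,ii}-b_i\bK_{2,ii}\|_{\rm F}^2$. For $i\ne j$, we have $(\alpha_i\alpha_j-1)^2-a_i^2a_j^2=(\alpha_i-\alpha_j)^2>0$, and similarly $\mu(\beta_i\beta_j-1)\ge b_ib_j$. The product of the first two coefficients in (\ref{block}) then exceeds $w^4$, so (\ref{block}) is positive definite.

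Put $\bP_i=a_i\bK_{1,ii}\succeq0$, and let
\[
\xi^2=\Big\|\bK_1-\bigoplus_i\bP_i/a_i\Big\|_{\rm F}^2+\Big\|\bK_2-\bigoplus_i\bP_i/b_i\Big\|_{\rm F}^2,\qquad
\sigma^2=\sum_{i,j}A_{ij}\tr\bP_i\bP_j\ge\sum_i\|\bP_i\|_{\rm F}^2 .
\]
By the preceding paragraph, the first line of $\cal Q$ is at least $\xi^2/C$. The second line is a bilinear form of norm $O(\eta)$ which equals $\eta\sigma^2$ at $(\bigoplus\bP_i/a_i,\bigoplus\bP_i/b_i)$. Hence, for small $\eta$,
\[
{\cal Q}\ge\xi^2/C+\eta\sigma^2-C\eta(\sigma\xi+\xi^2)\ge\eta\theta\sigma^2,
\]
where $\theta=1-O(\eta)>0$. Since $\tr\bD\bK_1=\sum_i\tr\bP_i$, applying (\ref{vdef}) to the matrices $\theta\bP_i/\eta^2$ gives
\[
2\eta^3\sum_i\tr\bP_i-\eta\theta\sigma^2\le n\eta^5v(\bA)/\theta .
\]
The lemma follows because $v(\bA)\le d$.
\end{proof}

We now prove (b). The difference $\frac12\log\det(\bI+\bG\bK)-\sI(\bG)$ is the relative entropy between the channel output and the output produced by a Gaussian input of the same covariance. By data processing, it is nondecreasing in $\bG$ for the semidefinite order. By the I-MMSE identity \cite{gsv}, at $\bG=u\bI$ it equals $\frac12\int_0^u(m_1(s)+m_2(s))\,ds$. Since $\bB\succeq(1+w)\bI$,
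\[
\sI(\bB)-\sI(\bI)\le\frac12\log\frac{\det(\bI+\bB\bK)}{\det(\bI+\bK)}-\frac w2(\bar m_1+\bar m_2).
\]
In the same way,
\[
\sI_1(\bB_1)-\sI_1(\bI)\le\frac12\log\frac{\det(\bI+\bB_1\bK_1)}{\det(\bI+\bK_1)}-\frac w2\bar m_1 .
\]

Since $w^3/(2\sqrt\mu)=2w^2(1+w)\le3w^2$, the arithmetic-geometric mean inequality bounds the last term of Lemma \ref{cover} by
\[
6w^2(T_1+\mu T_2)+9w^2(\bar m_1+\mu\bar m_2).
\]
Insert these bounds and Lemma \ref{logdet} into (\ref{split}), using $T(\bK)=T_1+T_2$. The resulting coefficient of $\bar m_1+\mu\bar m_2$ is $9w^2-w/2<0$. The coefficient of $T_1+\mu T_2$ is $7w^2-w/5\le-w/10$. Thus
\begin{equation}\label{main}
n\left[(1-\mu)F_1+\mu F_{12}-\lambda_1-\mu\lambda_2\right]\le\frac{\eta^3}2\tr\bD\bK_1-\frac12\int_0^1s\,{\cal Q}(\bL_1(s),\bL_2(s))\,ds-\frac w{10}T_1 .
\end{equation}

For $s\le1$, we have $0\preceq\bK_1-\bL_1(s)\preceq\bK_1^2(\bI+\bK_1)^{-1}$. Also $\bD\preceq\bI$. The right-hand side of (\ref{main}) is therefore at most
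\[
\frac12\int_0^1s\left[2\eta^3\tr\bD\bL_1(s)-{\cal Q}(\bL_1(s),\bL_2(s))\right]ds+\sum_\kappa\frac{\kappa^2}{1+\kappa}\left[\frac{\eta^3}2-\frac w{10}\,\frac\kappa{1+\kappa}\right],
\]
where $\kappa$ runs over the $dn$ eigenvalues of $\bK_1$. A summand can be positive only if $\kappa=O(\eta^3)$, so the sum is at most $Cn\eta^9$. By Lemma \ref{quad}, the integral term is at most $n\eta^5(v(\bA)+C\eta)/4$. If $\mathfrak M$ does not halt, Lemma \ref{game} now gives
\[
(1-\mu)F_1+\mu F_{12}-\lambda_1-\mu\lambda_2\le\phi-\frac{\eta^5}{40}+C\eta^6\le\phi-10\gamma
\]
for small $\eta$. All smallness conditions on $\eta$ are computable, so Theorem \ref{core} follows.

\subsection{From a weighted sum to the rate of one user}

Rescale the core antennas by $\bLa_k^{-1/2}$, so that $\lambda_k$ is the power that user $k$ spends on them. Set $P_1=3$ and $P_2=1$. Add three links, each of dimension $\ell$, with new transmit antennas and independent standard Gaussian noises:
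\[
S_1=\sqrt2X_1'+N_1',\qquad S_2=\sqrt2X_2'+N_2',\qquad S_0=\sqrt{2/(1-\mu)}\,X_1''+gX_2''+N_0' .
\]
Here $\ell\ge18/\gamma$ and $g\ge2\sqrt\ell/\gamma$ are integers. The legitimate receiver observes $(Y,S_0,S_1,S_2)$, and the eavesdropper observes $(Z,S_0)$. Let $F_1^+$ and $F_{12}^+$ refer to the enlarged channel, and let $P_k'$ and $P_k''$ be the powers of $X_k'$ and $X_k''$. Put $\vartheta_0=3+\mu+\phi$.

The outputs of the core and of the three links are conditionally independent given the inputs. The information carried by a Gaussian link is at most half the received signal energy, and observing $S_0$ cannot reduce the eavesdropper's information about user 1. This gives
\[
F_1^+\le F_1+P_1'+\frac{P_1''}{1-\mu}.
\]
Likewise, $nF_{12}^+$ is the information carried by $(Y,S_1,S_2)$ given $(Z,S_0)$, so
\[
F_{12}^+\le F_{12}+P_1'+P_2' .
\]
If $\mathfrak M$ does not halt, Theorem \ref{core}(b) yields
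\[
(1-\mu)F_1^++\mu F_{12}^+\le(\lambda_1+P_1'+P_1'')+\mu(\lambda_2+P_2')+\phi-10\gamma\le\vartheta_0-10\gamma .
\]
In particular, $\min\{F_1^+,F_{12}^+\}\le\vartheta_0-10\gamma$ for all admissible inputs.

Suppose that $\mathfrak M$ halts. Let $r=1+\phi_{12}-\phi_1\in[1/2,3/2]$. Use the inputs of Theorem \ref{core}(a) on the core, and independent white Gaussian inputs on the links with
\[
P_1''=(1-\mu)r,\qquad P_1'=3-\lambda_1-P_1'',\qquad P_2''=\gamma,\qquad P_2'=1-\lambda_2-\gamma .
\]
For $0\le P\le3$, we have $\frac\ell2\log(1+2P/\ell)\ge P-P^2/\ell\ge P-\gamma/2$. Moreover, $I(X_1'';S_0)\le r\ell/(g^2\gamma)\le\gamma$ per channel use. Hence
\begin{align*}
F_1^+&\ge\lambda_1+\phi_1+P_1'+r-3\gamma=\vartheta_0-3\gamma,\\
F_{12}^+&\ge\lambda_1+\lambda_2+\phi_{12}+P_1'+P_2'-2\gamma=\vartheta_0-3\gamma .
\end{align*}

It remains to normalize the channel. We use the following continuity bound.

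\begin{lemma}\label{cont}
Let $V,V'$ be jointly distributed vectors in $\mathbb R^j$ with finite second moments, independent of a standard Gaussian vector $N$. Then
\[
|I(V;V+N)-I(V';V'+N)|\le\sqrt{j\,\E\|V-V'\|^2}.
\]
\end{lemma}
\begin{proof}
Let $N'$ be a further independent standard Gaussian vector, and let $u>0$. Adding $\sqrt uN'$ to $V'+N$ reduces the information by at most $\frac j2\log(1+u)\le ju/2$. The result is the sum of $V+N$ and $V'-V+\sqrt uN'$. Thus
\[
I(V';V'+N)\le\frac{ju}2+I(V;V+N)+\frac{\E\|V-V'\|^2}{2u}.
\]
Optimize over $u$, and exchange $V$ and $V'$.
\end{proof}

Rescale the input of user 1 so that $P_1=1$. Each of $nF_1^+$ and $nF_{12}^+$ is a signed sum of at most three informations of the form in Lemma \ref{cont}. We can therefore replace the channel matrices by rational ones while changing $F_1^+$ and $F_{12}^+$ by at most $\gamma$, for all $n$ and all admissible inputs. The eavesdropper still observes the same coordinates of the legitimate output. By Lemma \ref{multi}, we now have $C_1\ge\vartheta_0-4\gamma$ if $\mathfrak M$ halts, and $C_1\le\vartheta_0-9\gamma$ otherwise.

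Finally, choose an integer $t$ with $5\gamma t^2\ge J$. Take $t^2$ parallel copies of the channel, multiply their matrices by $t$, and keep unit powers. One use of this channel is equivalent to $t^2$ uses of the previous one, so $C_1$ is multiplied by $t^2$. This gives (\ref{gap}) with $\vartheta=t^2(\vartheta_0-9\gamma)$, and completes the proof of Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{sec5}

We discretize the core channel and replace the power constraints by discrete side links.

\subsection{Discretization}

Choose a finite grid in $\mathbb R$ such that rounding to it has small mean square error for every zero-mean Gaussian variable of variance at most one. Restrict each antenna to this grid. By Lemma \ref{cont}, the grid can be computed so that rounding the inputs of Theorem \ref{core}(a) changes $F_1-\lambda_1$ and $F_{12}-\lambda_1-\lambda_2$ by at most $\gamma$, whatever $n$ is. Part (b) remains valid for the restricted inputs.

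Next, consider two memoryless channels with the same finite input set. Suppose that their single-letter mutual informations differ by at most $\epsilon$ for every input distribution. Then their $n$-letter mutual informations differ by at most $n\epsilon$. To see this, replace the channel one letter at a time, and note that for the outputs $O^n$,
\[
I(X^n;O^n)=I(X^n;O_{\setminus t})+I(X_t;O_t|O_{\setminus t}).
\]
Only the last term depends on the channel at time $t$, and it is an average of single-letter informations. The same bound holds after conditioning on either user's input.

Quantize every coordinate of $Y$, and hence of $Z$. Along nested finite quantizers that generate the Borel sets, the single-letter informations of both receivers increase to their unquantized values. By Dini's theorem, the convergence is uniform over all distributions of $(X_1,X_2)$. The maximal error is computable, so a search finds a quantizer, and a rational approximation of its transition probabilities, with $\epsilon\le\gamma/3$ for both receivers. This changes $F_1$ and $F_{12}$ by at most $\gamma$. The output $Z$ is still a part of $Y$.

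\subsection{Side links}

Choose an integer $\rho\ge1+\max_{k,x}x^T\bLa_kx$, where $x$ ranges over the finite input set, and put $r=\rho+\phi_{12}-\phi_1>0$. Choose an integer $q$ and positive integers $j_0,j_k(x)\le q$ such that
\[
\Big|\log\frac q{j_0}-r\Big|\le\frac\gamma2,\qquad\Big|\log\frac q{j_k(x)}-(\rho-x^T\bLa_kx)\Big|\le\frac\gamma2 .
\]
Give user $k$ two further inputs $X_k',X_k''\in\mathbb Z_q$, and define, modulo $q$,
\[
S_k=X_k'+N_k'\quad(k=1,2),\qquad S_0=X_1''+X_2''+N_0' .
\]
Given the inputs, the noises are independent, $N_k'$ is uniform on $\{1,\dots,j_k(X_k)\}$, and $N_0'$ is uniform on $\{1,\dots,j_0\}$. As before, the legitimate receiver observes $(Y,S_0,S_1,S_2)$ and the eavesdropper observes $(Z,S_0)$.

Bounding the entropy of each new output symbol by $\log q$ gives
\[
F_1^+\le F_1-\lambda_1+\rho+r+\gamma,\qquad F_{12}^+\le F_{12}-\lambda_1-\lambda_2+2\rho+\gamma .
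\]
If the new inputs are uniform and independent of everything else, the entropy bounds are tight and $S_0$ reveals nothing about user 1. The reverse inequalities then hold with $-\gamma$ in place of $\gamma$.

Put $\vartheta_0=\rho+r+\phi_1=2\rho+\phi_{12}$. Collecting the errors and using Theorem \ref{core} and Lemma \ref{multi}, we get $C_1\ge\vartheta_0-4\gamma$ if $\mathfrak M$ halts, and $C_1\le\vartheta_0-8\gamma$ otherwise. Taking $\lceil J/(4\gamma)\rceil$ parallel copies proves Theorem \ref{th2}.

\section{Conclusions}

We have shown that the largest secret rate of one user in a degraded two-user MAC-WT channel cannot be approximated by any algorithm. This holds for GV channels with arbitrarily many antennas and for DM channels with arbitrary finite alphabets. The capacity region with confidential and open messages therefore has no computable characterization in these classes. For degraded DM channels, its face at the sum capacity of the main channel does have one, given by the region of \cite{xcp} with coded time sharing. The construction does not decide whether uncomputability occurs with a bounded number of antennas.

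\appendices

\section{Proof of Lemma \ref{game}}\label{appA}

We use the following form of the theorem ${\rm MIP}^*={\rm RE}$ \cite{mip}. From $\mathfrak M$ one can compute a two-player game, with a common finite question set and a common finite answer set, such that:
\begin{itemize}
\item if $\mathfrak M$ halts, a finite-dimensional synchronous strategy wins with probability one;
\item otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.
\end{itemize}
Synchronous strategies are described by projective measurements and a trace \cite{psstw}. In the first case, there are thus projections $\bP_{xa}$ on a finite-dimensional space with $\sum_a\bP_{xa}=\bI$ for every question $x$. They satisfy $\tr\bP_{xa}\bP_{x'a'}=0$ whenever the questions $(x,x')$ have positive probability and the answers $(a,a')$ lose. Doubling the dimension makes these projections real.

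Let $\nu$ be the number of questions, and let $d$ be the number of pairs $i=(x,a)$. Say that $(x,a)$ and $(x',a')$ \emph{conflict} if $x=x'$ and $a\ne a'$, or if, in either order, they form such a losing combination. This is the game graph used in \cite{mssv}, where sharper rounding results are proved; a crude one suffices here. Put
\[
A_{ij}=1\{i=j\}+10^8d^9\cdot1\{i\text{ and }j\text{ conflict}\}.
\]
If $\mathfrak M$ halts, the projections above satisfy (\ref{perfect}).

Conversely, suppose that some $\bP_i\succeq0$ have value greater than $\nu-1/10$ in (\ref{vdef}). We construct a strategy that wins with probability greater than $1/2$. Write $\tau=\frac1n\tr$ and $\|\bG\|_\tau^2=\tau(\bG^T\bG)$.

Since $\sum_i\tau(2\bP_i-\bP_i^2)\le d$ and the value is positive, conflicting pairs satisfy $\tau(\bP_i\bP_j)\le10^{-8}d^{-8}$. Let $\bPi_i$ be the spectral projection of $\bP_i$ for eigenvalues at least $1/(40d)$. Then $\bPi_i\preceq40d\,\bP_i$ and $2\bP_i-\bP_i^2\preceq\bPi_i+\bI/(20d)$. With $\zeta=1/(100d^3)$, it follows that
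\[
\sum_i\tau(\bPi_i)\ge\nu-0.15,\qquad\|\bPi_i\bPi_j\|_\tau^2=\tau(\bPi_i\bPi_j)\le\zeta^2\quad\text{for conflicting }i,j .
\]

Number the answers $1,2,\dots$, and define
\[
\bGa_{x1}=\bI,\qquad\bGa_{x,a+1}=(\bI-\bPi_{xa})\bGa_{xa},\qquad\bO_{xa}=\bGa_{xa}^T\bPi_{xa}\bGa_{xa}\succeq0 .
\]
Since $\bO_{xa}=\bGa_{xa}^T\bGa_{xa}-\bGa_{x,a+1}^T\bGa_{x,a+1}$, we have $\sum_a\bO_{xa}\preceq\bI$. Moreover,
\[
\bPi_{xa}(\bI-\bGa_{xa})=\sum_{b<a}\bPi_{xa}\bPi_{xb}\bGa_{xb}
\]
has $\tau$-norm at most $d\zeta$. Hence $\|\bO_i-\bPi_i\|_\tau\le2d\zeta$ for every $i$. This gives
\[
\sum_x\tau\Big(\bI-\sum_a\bO_{xa}\Big)\le0.15+2d^2\zeta\le0.17,\qquad\tau(\bO_i\bO_j)\le5d\zeta\quad\text{for conflicting }i,j .
\]

Let the players share a maximally entangled state and measure $\{\bO_{xa}\}_a$ on question $x$, answering arbitrarily on the remaining outcome. The outcomes $(a,a')$ occur with probability $\tau(\bO_{xa}\bO_{x'a'})$. On every question pair of positive probability, the players therefore lose with probability at most $2(0.17)+5d^3\zeta=0.39$. Thus $\mathfrak M$ halts.

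\section{Proof of Lemma \ref{cover}}\label{appB}

The proof compares estimation errors, as in the proof of the entropy power inequality in \cite{vg}, and then expands the errors in Hermite polynomials of the noise. Hermite expansions were used to study non-Gaussian perturbations in Gaussian networks in \cite{az}.

Write $\bE^{1/2}=[\bG_1\ \bG_2]$, so that $\bG_k^T\bG_k=\bI$ and $\bG_1^T\bG_2=w\bI$. Fix $s\in(0,1]$, and put
\[
V=\bG_1X_1+\bG_2X_2,\qquad Z_s=\sqrt sV+N,\qquad N_k=\bG_k^TN .
\]
The vectors $N_1$ and $N_2$ are standard Gaussian with cross-covariance $w\bI$. Given the other user's input, $\sqrt sX_k+N_k$ is a sufficient statistic of $Z_s$ for $X_k$. Define
\[
\hat X_k=\E[X_k|\sqrt sX_k+N_k],\qquad e_k=X_k-\hat X_k,\qquad e=V-\E[V|Z_s].
\]
The difference $e-\bG_ke_k$ is a function of $Z_s$ and the other user's input, and $e_k$ is orthogonal to all such functions. Hence $\E\,e^T\bG_ke_k=\tr\bM_k(s)$. Expanding $\E\|e-\bG_1e_1-\bG_2e_2\|^2\ge0$ gives
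\begin{equation}\label{gram}
\tr\bM_1(s)+\tr\bM_2(s)-\E\|e\|^2\le2w\,\E\,e_1^Te_2 .
\end{equation}
By the I-MMSE identity, $\Theta$ is half the integral of the left-hand side over $s\in[0,1]$.

Given $N$, the errors $e_1$ and $e_2$ are independent. Their conditional means are $-u_k(N_k)$, where $u_k(N_k)=\E[\hat X_k|N_k]$. Thus $\E\,e_1^Te_2=\E\,u_1^Tu_2$. Each $u_k$ has mean zero. Since $e_k$ is orthogonal to $\sqrt sX_k+N_k$, we also have $\E\,u_kN_k^T=\sqrt s\,\bM_k(s)$. Therefore
\[
u_k(N_k)=\sqrt s\,\bM_k(s)N_k+h_k(N_k),
\]
where $h_k$ contains only Hermite components of degree at least two, and
\[
\E\|h_k\|^2\le\E\|\hat X_k\|^2-s\tr\bM_k(s)^2=\tr\big(\bK_k-\bM_k(s)-s\bM_k(s)^2\big)=:q_k(s).
\]
Conditional expectation from $N_1$ to $N_2$ multiplies Hermite components of degree $j$ by $w^j$. Using also $0\preceq\bM_k(s)\preceq\bL_k(s)$, we obtain
\begin{equation}\label{herm}
\E\,e_1^Te_2\le ws\tr\bL_1(s)\bL_2(s)+w^2\sqrt{q_1(s)q_2(s)} .
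\end{equation}

It remains to show that $q_k(s)\le2T_k+3\bar m_k$ for $s\le1$. We drop the index $k$.

First, $q$ is nondecreasing on $(0,\infty)$. Let $s'>s$ and $\bM=\bM(s)$. An observation at level $s'$ is equivalent to two observations, with independent noises, at levels $s$ and $s'-s$. Estimating the first error linearly from the second observation shows that
\[
\bM(s')\preceq\tilde\bM:=\bM\big(\bI+(s'-s)\bM\big)^{-1}.
\]
The matrices $\bM$ and $\tilde\bM$ commute, $\tilde\bM\preceq\bM$, and $\bM-\tilde\bM=(s'-s)\bM\tilde\bM\succeq(s'-s)\tilde\bM^2$. Hence
\[
\tr\big(\bM(s')+s'\bM(s')^2\big)\le\tr(\tilde\bM+s'\tilde\bM^2)\le\tr(\bM+s\bM^2),
\]
which is $q(s')\ge q(s)$.

Second, let $u\in[1,1+w]$, $\bL=\bL(u)$ and $\bM=\bM(u)$. We have $\bK-\bL-u\bL^2=u^2\bK^3(\bI+u\bK)^{-2}$ and $u(\bL+\bM)\preceq2\bI$. Thus
\[
q(u)=\tr(\bK-\bL-u\bL^2)+m(u)+u\tr\big[(\bL+\bM)(\bL-\bM)\big]\le2T+3m(u).
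\]
Averaging over $u$ and using monotonicity gives $q(s)\le2T+3\bar m$ for $s\le1$. Together with (\ref{gram}) and (\ref{herm}), this proves the lemma.

\section{Proof of Lemma \ref{logdet}}\label{appC}

We begin with scalar estimates. For $\kappa\ge0$, let
\[
\omega(\kappa)=\int_0^1\frac{2s\kappa^2}{(1+s\kappa)^2}\,ds=2\log(1+\kappa)-\frac{2\kappa}{1+\kappa}.
\]
Then
\[
\frac{\kappa^2}{(1+\kappa)^2}\le\omega(\kappa)\le\frac{\kappa^2}{1+4\kappa/3}.
\]
The first inequality is clear from the integral. The second follows by comparing derivatives, since $(1+4\kappa/3)^2\le(1+2\kappa/3)(1+\kappa)^2$. As $1/c-3/4\ge1/5$, the function $f(\kappa)=\kappa^2/(1+c\kappa)-\omega(\kappa)$ satisfies
\begin{equation}\label{scalar}
\frac15\,\frac{\kappa^3}{(1+\kappa)^2}\le f(\kappa)\le\frac{\kappa^3}{(1+\kappa)^2}.
\end{equation}

Write $T=T(\bK)$ and $\psi(\bG)=\frac12[\tr\bG\bK-\log\det(\bI+\bG\bK)]$. Since $(c^2-1)/4\ge w$,
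\begin{align}
\psi(c\bI)-\psi(\bI)&=\frac12\int_1^cu\tr\bK^2(\bI+u\bK)^{-1}du\ge\frac{c^2-1}4\tr\big[\omega(\bK)+f(\bK)\big]\nonumber\\
&\ge\frac12\int_0^1s(c^2-1)\tr\bL(s)^2\,ds+\frac w5T.\label{iso}
\end{align}

Let $\bR=\bG-c\bI$ and $\delta=w^2$, so that $\|\bR\|\le\delta$. Then
\[
\psi(\bG)-\psi(c\bI)=\tfrac12\tr\bR\bK-\tfrac12\log\det(\bI+\bR\bL(c)).
\]
Apply $\log(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, to the eigenvalues of $\bL(c)^{1/2}\bR\bL(c)^{1/2}$. This matrix has norm at most $\delta$ and is bounded above by $\delta\bL(c)$. Also $\tr\bL(c)^3\le T$. We get
\begin{equation}\label{pert}
\psi(\bG)-\psi(c\bI)\ge\tfrac12\tr\bR(\bK-\bL(c))+\tfrac14\tr(\bR\bL(c))^2-\tfrac16\delta^3T .
\end{equation}

For the first term, $\bK-\bL(c)=c\,[\omega(\bK)+f(\bK)]$. By (\ref{scalar}),
\[
\tfrac12\tr\bR(\bK-\bL(c))\ge\frac12\int_0^12sc\tr\bR\bL(s)^2\,ds-\frac{c\delta}2T .
\]

For the second term, work in an eigenbasis of $\bK$, with eigenvalues $\kappa_i$, and put $l_s(\kappa)=\kappa/(1+s\kappa)$. Then $\tr(\bR\bL(s))^2=\sum_{i,j}R_{ij}^2\,l_s(\kappa_i)l_s(\kappa_j)$. For $s\le1$, the function $l_s-l_c=(c-s)l_sl_c$ is nonnegative and increasing. Therefore
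\[
l_s(\kappa)l_s(\kappa')-l_c(\kappa)l_c(\kappa')=(l_s-l_c)(\kappa)\,l_s(\kappa')+l_c(\kappa)\,(l_s-l_c)(\kappa')
\]
is nonnegative and nondecreasing in each variable. It is thus at most the sum of its values at $(\kappa,\kappa)$ and $(\kappa',\kappa')$. Since $\sum_jR_{ij}^2\le\delta^2$,
\[
\frac12\int_0^1s\tr(\bR\bL(s))^2\,ds-\frac14\tr(\bR\bL(c))^2\le\frac{\delta^2}2\tr\big[\omega(\bK)-\bL(c)^2\big]\le\frac{c\delta^2}2T .
\]
The last step uses $\omega(\kappa)\le\kappa^2/(1+c\kappa)$.

Since $c\delta/2+c\delta^2/2+\delta^3/6\le\delta$, inequality (\ref{pert}) now gives
\[
\psi(\bG)-\psi(c\bI)\ge\frac12\int_0^1s\left[\tr(\bG\bL(s))^2-c^2\tr\bL(s)^2\right]ds-w^2T .
\]
Adding (\ref{iso}) and rearranging proves the lemma.

\section{Proof of Theorem \ref{th3}}\label{appD}

Consider reliable and secure codes whose rates approach the given tuple. Since the channel is memoryless, Fano's inequality gives
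\[
\sum_tH(Y_t)-H(Y^n)=\sum_tI(X_{1t},X_{2t};Y_t)-I(X_1^n,X_2^n;Y^n)\le n\Delta+o(n).
\]
The left-hand side is the relative entropy between the law of $Y^n$ and the product of its marginals. By degradedness and data processing, $\sum_tH(Z_t)-H(Z^n)\le n\Delta+o(n)$ as well. Therefore
\[
I(X_{{\cal S}_1}^n;Z^n)\ge\sum_tI(X_{{\cal S}_1,t};Z_t)-n\Delta-o(n).
\]
We also have $I(X_{\cal S}^n;Y^n|X_{\bar{\cal S}}^n)\le\sum_tI(X_{{\cal S},t};Y_t|X_{\bar{\cal S},t})$. Substituting into (\ref{outer}), with $Q$ a uniform time index, gives (\ref{face}) up to $o(1)$. There are eight nontrivial inequalities. By Carath\'eodory's theorem, nine values of $Q$ suffice, and compactness removes the $o(1)$ term.

For the converse statement, approximate $p(q)$ by the type of a fixed sequence $q^n$. Apply (\ref{inner}) to the $n$-fold channel with inputs distributed as $\prod_tp(x_{1t}|q_t)p(x_{2t}|q_t)$, and let $n\to\infty$.

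\end{document}
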